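\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Xin}{\mathcal{X}_{\mathit{init}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Next}{\mathbf{X}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\PreR}{\mathrm{PreR}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\Avoid}{\mathrm{Avoid}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Almost}{\mathsf{Almost}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
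\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Almost-Sure Control of Bounded Stochastic Linear Systems:\\
The Noise Support Suffices Exactly for GR(1)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of initial states from which a discrete-time linear system with additive noise can be controlled to satisfy an $\omega$-regular specification with probability~1. The state is confined to a finite union of polytopes, the input to a polytope, and the noise has a positive density on a full-dimensional polytope. Game-based methods for this problem use only the support of the noise. We prove that the support determines the answer on all such systems if and only if the specification belongs to GR(1), in the extended sense of deterministic one-pair Streett automata. For GR(1), one finite-memory strategy wins from all satisfying states under all densities. Every other specification needs infinite memory on some system, and it distinguishes any two noise densities in a suitable system with additional uniform noise coordinates. We also characterize the satisfying set for every $\omega$-regular specification and determine its degree of undecidability. For rational data and uniform noise, membership is $\Pi^0_1$-complete for each non-empty safety specification, $\Sigma^0_2$-complete for each GR(1) specification that is not safety, and $\Pi^0_3$-complete for each specification outside GR(1). In a planar case study, an arbitrarily small tilt of the uniform density changes the satisfying set from empty to the whole state space.
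\end{abstract}

\section{Introduction}\label{sec:intro}

In a finite Markov decision process (MDP), whether a temporal property can be enforced with probability~1 does not depend on the values of the transition probabilities. It is enough to know which of them are positive \cite{dealfaro,baierkatoen}. This principle reduces almost-sure synthesis to a graph problem, and it yields controllers that remain correct when the probabilities are misjudged.

Svore\v{n}ov\'a, K\v{r}et\'insk\'y, Chmel\'ik, Chatterjee, \v{C}ern\'a and Belta \cite{source} applied the principle to linear systems with continuous states, continuous inputs and bounded noise. They asked for the set of initial states from which a Generalized Reactivity(1), or GR(1), formula can be enforced almost surely, and they approached it by refining a finite game that records only supports. They chose GR(1) \cite{gr1} for its low computational cost, and remarked that the method could be extended to all of Linear Temporal Logic (LTL). Their algorithm need not terminate. Two questions therefore lie under this line of work. Is the set that we want to compute determined by the support at all? And can any procedure compute it, at least in the limit?

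In this work, we answer both questions for every $\omega$-regular specification. We consider linear systems whose state space is a finite union of polytopes and whose noise has a positive density on a full-dimensional polytope. Following \cite{source}, we understand GR(1) in the extended sense, through deterministic automata with one Streett pair.

First, GR(1) is the exact limit of the principle (Th.~\ref{th:dichotomy}). For a GR(1) specification the satisfying set depends only on the support, and a single finite-memory strategy is correct for all densities. For any other specification and any two different densities, there is a system, with additional uniform noise coordinates, in which some state is satisfying under the first density and not under the second. Thus a specification is sensitive either to the support alone or to the entire distribution. GR(1) is also exactly the class for which finite memory always suffices.

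Second, we describe the satisfying set for all $\omega$-regular specifications (Th.~\ref{th:exact}). It is given by a fixed point that depends only on the support, together with one bit for each cell of a fixed finite cover. The density acts only through these bits.

Third, for rational data and uniform noise, we find the degree of undecidability of membership for each non-empty specification (Th.~\ref{th:complexity}). There are three degrees: $\Pi^0_1$ for safety, $\Sigma^0_2$ for the rest of GR(1), and $\Pi^0_3$ beyond GR(1). In particular, the problem of \cite{source} is $\Sigma^0_2$-complete, so no refinement procedure settles on the correct verdict for every instance.

This paper is closest to the work that followed \cite{source}. Majumdar, Mallik and Soudjani \cite{mms} and, with Schmuck, \cite{mmss} use supports to compute sound approximations for B\"uchi and parity objectives of nonlinear systems. Dutreix, Huh and Coogan \cite{dutreix} use probability intervals. In \cite{mmss} it is noted that no characterization of the strategies needed for almost-sure satisfaction is available. Nazeri, Abate, Schmuck and Soudjani \cite{fairness} define a support-based fairness condition directly on the continuous space. They prove that it is sound but incomplete for almost-sure winning, and they compute the fair reach-avoid region under regularity and convergence assumptions. Both \cite{mms} and \cite{fairness} contain examples where probabilities matter. The first uses a kernel with atoms and the second an unbounded random walk. Their objectives are in GR(1), so our results rule such examples out in the present setting.

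Several ideas come from discrete models. Kiefer, Mayr, Shirmohammadi and Wojtczak \cite{kmsw} showed that in finitely branching countable MDPs, almost-sure parity needs no memory for priorities $\{0,1,2\}$ and needs infinite memory for $\{1,2,3\}$. This is the same boundary as ours for memory, although in countable MDPs probabilities matter already for reachability. Winning by taking summable risks appears there and in concurrent games \cite{concurrent}. Comparing long runs of two biased coins is a device from probabilistic automata \cite{bbg,go}. Our fixed points adapt the analysis of finite MDPs by end components \cite{dealfaro}, with compactness arguments familiar from strong Feller chains \cite{meyn}. Undecidability is known for piecewise affine maps \cite{koiran} and for linear systems with non-convex input sets \cite{fijalkow}, and almost-sure termination of probabilistic programs is $\Pi^0_2$-complete \cite{kaminski}. Those models store numbers exactly, whereas here every coordinate is disturbed at every step.

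Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:pf} states the problem. The solution is developed in Sec.~\ref{sec:solution}, followed by the case study in Sec.~\ref{sec:case} and conclusions in Sec.~\ref{sec:conclusion}. The two appendices prove the complexity bounds.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Polytopes and probability}

A polytope is the convex hull of a finite non-empty subset of a Euclidean space. A polyhedral set is a Boolean combination of half-spaces. A \emph{density on} a full-dimensional polytope $\W$ is a probability density that is positive on $\W$ and zero elsewhere. We identify densities that agree almost everywhere. For probability measures we write $\|P-P'\|=\sup_E|P(E)-P'(E)|$.

We use two theorems of L\'evy about a filtration $(\mathcal F_t)$ \cite{williams}. The \emph{zero-one law} says that $\PP(E\mid\mathcal F_t)\to 1_E$ almost surely for $E\in\mathcal F_\infty$. The \emph{conditional Borel--Cantelli lemma} says that, for events $E_t\in\mathcal F_t$, almost surely infinitely many $E_t$ occur if and only if $\sum_t\PP(E_t\mid\mathcal F_{t-1})=\infty$.

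\subsection{Automata and specifications}

A \emph{specification} is an $\omega$-regular language $L\subseteq\Sigma^\omega$. It is accepted by a deterministic parity automaton $(Q,\Sigma,\delta,q_0,c)$, where $c\colon Q\to\{0,1,2,\dots\}$ assigns priorities. A run is accepting if the largest priority that it sees infinitely often is even.

\begin{definition}[GR(1) and safety]
A specification is \emph{GR(1)} if it is accepted by a deterministic parity automaton with priorities in $\{0,1,2\}$. It is \emph{safety} if every word outside it has a prefix with no extension in it.
\end{definition}

Priorities $\{0,1,2\}$ express exactly one Streett pair $\G\F E\Rightarrow\G\F F$. This is the B\"uchi implication condition into which \cite{source} translates GR(1) formulas. A safety specification has an automaton in which all states have priority~0, except for an absorbing state of priority~1.

The next lemma is a case of Wagner's classification \cite{wagner}. We include the short proof.

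\begin{lemma}\label{lem:words}
Let $L$ be a specification.
\begin{enumerate}
\item[(a)] If $L$ is not safety, there are non-empty finite words $\pi,\alpha,\beta,\gamma$ with $\pi\alpha^\omega\notin L$ and $\pi\alpha^*\beta\gamma^\omega\subseteq L$.
\item[(b)] If $L$ is not GR(1), there are non-empty finite words $\pi,\alpha,\beta,\gamma$ such that $\pi$ followed by an infinite sequence of blocks $\alpha,\beta,\gamma$ is in $L$ if and only if $\beta$ is used infinitely often and $\gamma$ finitely often.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an automaton for $L$ with all states reachable. Call a non-empty closed walk accepting or rejecting according to the parity of its largest priority.

(a) Take a word outside $L$ all of whose prefixes extend to words in $L$. Its run contains a rejecting closed walk, say at state $q$. Let $\pi$ lead to $q$, let $\alpha$ label the walk, and let $\beta\gamma^\omega$ be accepted from $q$.

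(b) Let $F$ consist of the states that lie on no rejecting closed walk, and $E$ of the states that have the largest priority on some rejecting closed walk. Give new priorities 2 to $F$, 1 to $E$, and 0 to the other states. Rejecting walks remain rejecting. Since $L$ is not GR(1), some accepting closed walk $C$ becomes rejecting, so it avoids $F$ and contains a state $q\in E$. Return to the original priorities. Let $C_1$ be a rejecting closed walk on which $q$ has the largest priority, and let $C_3$ be a rejecting closed walk through a state of largest priority on $C$. The walks $C_1$, $C$, and $C$ with $C_3$ inserted all pass through $q$. Their largest priorities are increasing, and are odd, even and odd. Let $\alpha,\beta,\gamma$ label these walks from $q$, and let $\pi$ lead to $q$.
\end{proof}

\subsection{Degrees of undecidability}

A decision problem is in $\Pi^0_1$, $\Sigma^0_2$ or $\Pi^0_3$ if it is defined by a decidable predicate preceded by quantifiers $\forall$, $\exists\forall$ or $\forall\exists\forall$ over the natural numbers, respectively. Completeness refers to computable many-one reductions. By the limit lemma, the answer to a $\Sigma^0_2$-hard problem is not the limit of a computable sequence of guesses \cite{soare}.

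\section{Problem Formulation}\label{sec:pf}

A \emph{system} $\T$ has the dynamics
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
where $x_t\in\R^N$ and the input $u_t$ lies in a polytope $\U$. The vectors $w_t$ are independent and have a common density $f$ on a full-dimensional polytope $\W$. We regard $\W$ as part of $\T$ and $f$ as a parameter. The state space $\X$ is a finite union of polytopes, and it carries a labeling $\lambda\colon\X\to\Sigma$ with polyhedral level sets. A trace \emph{satisfies} $L$ if it stays in $\X$ and $\lambda(x_0)\lambda(x_1)\cdots\in L$.

A \emph{strategy} is a Borel map from finite sequences of states to $\U$. It has \emph{finite memory} if there is a variable $m_t$, ranging over a finite set and with a fixed initial value, such that $u_t$ and $m_{t+1}$ are given by fixed Borel functions of $(x_t,m_t)$.

\begin{problem}\label{pf}
Given a system $\T$, a density $f$ on $\W$ and a specification $L$, determine the set $\Xin(f)$ of states from which some strategy makes the trace satisfy $L$ with probability~1.
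\end{problem}

In \cite{source}, $L$ is GR(1) and $\X$ is convex. A non-convex $\X$ can be replaced by its convex hull if we conjoin $\G(x\in\X)$ to the specification, and this preserves GR(1). Putting the obstacles into $\X$ allows us to fix $L$ and vary the system.

\begin{example}[\textsc{Supports do not suffice for LTL}]\label{ex:simple}
Let $x_{t+1}=(u_t,0)+w_t$, with $\U=[0,1]$, $\X=[-1,1]\times[0,1]$, and uniform noise on $\W=[-1,0]\times[0,1]$. Call $x$ \emph{good} if $0<x(1)<x(2)$, and \emph{bad} if $x(1)>0$ and $x(2)\le x(1)$. Under input $u$, the next state is bad with probability $u^2/2$ and good with probability $u-u^2/2$. By the Borel--Cantelli lemmas, $u_t=1/(t+1)$ enforces $\G\F\,\mathit{good}\wedge\F\G\,\neg\mathit{bad}$ almost surely from every state.

In the game of \cite{source}, for any partition that respects these regions, every support containing a good element also contains a bad one. The formula then fails almost surely even if the two players cooperate. So the test of \cite{source} for non-satisfying states, if it were applied to this formula, would wrongly reject all of $\X$.
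\end{example}

\noindent\textbf{Approach overview.} We follow a trace through the points $Ax_t+Bu_t$ at which the controller aims. These points lie in a compact set, and every probability concerning the future depends continuously on them. Hence positive probabilities are uniformly positive, and safety with probability close to~1 has a limit with probability~1. This settles GR(1). Beyond GR(1), the controller can gain from a sequence of risks whose limit is useless, as in Ex.~\ref{ex:simple}. We capture this by loops that close with probability tending to~1. For the negative results, we let the controller start a long experiment that it cannot interrupt. The experiment compares two probabilities or simulates a counter machine.

\section{Solution}\label{sec:solution}

\subsection{Product construction}\label{sec:product}

Fix $\T$, $f$ and an automaton for $L$. The product is an MDP with states $S=\R^N\times Q$. Its actions, which we call \emph{aims}, form the compact set $K=(A\X+B\U)\times Q$. The aims available in $s=(x,q)$ are
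\[
\Gamma(s)=(Ax+B\U)\times\{\delta(q,\lambda(x))\}\quad\text{if }x\in\X,
\qquad \Gamma(s)=\emptyset\quad\text{otherwise}.
\]
An aim $a=(z,q)$ has priority $c(a)=c(q)$, and the next state is drawn from the law $P_a$ of $(z+w,q)$. We write $K_i$ for the set of aims of priority $i$.

A \emph{play} is a sequence $s_0a_0s_1a_1\cdots$ with $a_t\in\Gamma(s_t)$ and $s_{t+1}$ drawn from $P_{a_t}$. It ends, and is lost, if it reaches a state with no aim. A strategy chooses aims as a Borel function of the states seen so far. We also start plays at an aim $a_0=a$, in which case the strategy $\sigma$ sees only $s_1,s_2,\dots$. We denote the resulting measure by $\PP^\sigma_a$. Let $\Par$ be the objective that $\limsup_t c(a_t)$ is even. An input realizing a given aim can be chosen in a Borel way, so $x\in\Xin(f)$ if and only if $\Par$ can be won almost surely from $(x,q_0)$. A memoryless strategy in the product gives a strategy for $\T$ with memory $Q$.

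Translation is continuous in $L^1$, so $a\mapsto P_a$ is continuous in the norm $\|\cdot\|$. For every strategy $\sigma$ and every event $E$ concerning $s_1a_1s_2\cdots$ we have
\begin{equation}\label{eq:cont}
|\PP^\sigma_a(E)-\PP^\sigma_b(E)|\le\|P_a-P_b\|.
\end{equation}

For $R\subseteq K$ let $[R]=\{s\mid\Gamma(s)\cap R\ne\emptyset\}$. If $R$ is compact, then $[R]$ is Borel, and the Kuratowski--Ryll-Nardzewski theorem \cite{kechris} gives a Borel choice of an aim in $\Gamma(s)\cap R$ for $s\in[R]$. Both facts extend to countable unions of compact sets, and all sets $R$ below are of this kind. Since $\Gamma(s)$ is compact,
\begin{equation}\label{eq:cap}
\Big[\bigcap_k R_k\Big]=\bigcap_k[R_k]\quad\text{for decreasing compact sets }R_k.
\end{equation}
The predecessor and the robust predecessor of $R$ are
\[
\Pre(R)=\{a\in K\mid P_a([R])>0\},\qquad \PreR(R)=\{a\in K\mid P_a([R])=1\}.
\]
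The first set is open in $K$ and the second is closed. \emph{Both operators depend on $\W$ but not on $f$.} A set $Z\subseteq K$ is \emph{invariant} if it is closed and $Z\subseteq\PreR(Z)$.

For a Borel set $\Phi$ of infinite sequences of aims, let $\Almost(\Phi)$ be the set of aims from which some strategy achieves $\Phi$ almost surely. From now on, ``winning'' means winning almost surely.

\begin{proposition}\label{prop:closed}
Let $\Phi$ be prefix-independent and $Z=\Almost(\Phi)$. Then $Z$ is invariant, one strategy wins from all aims of $Z$, and the set of winning states is $[Z]$. Every winning strategy almost surely uses only aims in $Z$.
\end{proposition}

\begin{proof}
Take a countable dense subset $\{b_n\}$ of $Z$ and a strategy $\sigma_n$ winning from each $b_n$. The set $Y_n$ of states from which $\sigma_n$ wins is Borel, and $P_{b_n}(Y_n)=1$. Let $\sigma$ follow $\sigma_n$ for the least $n$ such that the first state lies in $Y_n$. Then $\sigma$ wins from every $b_n$, and by Eq.~\eqref{eq:cont} from the closure of $Z$. So $Z$ is closed. From a state in $[Z]$ we win by choosing an aim in $Z$ and then following $\sigma$.

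Conversely, consider any winning strategy and any time $t$. For almost every history, the play has not ended and the continuation of the strategy wins from $a_t$. Thus $a_t\in Z$ almost surely. The remaining claims follow.
\end{proof}

\subsection{Analysis of the product}\label{sec:analysis}

\noindent\textbf{Recurrence.} For closed sets $Z,H\subseteq K$ define
\begin{equation}\label{eq:reach}
R_0=Z\cap H,\qquad R_{k+1}=R_0\cup(Z\cap\Pre(R_k)),\qquad \Reach(Z,H)=\bigcup_kR_k,
\end{equation}
and let $\Avoid(Z,H)=Z\setminus\Pre(\Reach(Z,H))$, which is closed. Since $\Pre$ commutes with countable unions,
\begin{equation}\label{eq:avoid}
Z\setminus\Reach(Z,H)=\Avoid(Z,H)\setminus H.
\end{equation}
We use two consequences. If $\Avoid(Z,H)$ is empty, then $Z=\Reach(Z,H)$. If a play starts at an aim of $\Avoid(Z,H)$ and uses only aims in $Z$, then almost surely all its later aims lie in $\Avoid(Z,H)\setminus H$.

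Let $\Rec(H)=\Almost(\G\F H)$, where $\G\F H$ requires infinitely many aims in $H$.

\begin{proposition}\label{prop:buchi}
For closed $H$, the set $\Rec(H)$ is the largest invariant set $Z$ with $Z=\Reach(Z,H)$. It does not depend on $f$, and one memoryless strategy wins $\G\F H$ from all of $[\Rec(H)]$ under every density on $\W$.
\end{proposition}

\begin{proof}
The set $Z=\Rec(H)$ is invariant and winning strategies stay in it, by Prop.~\ref{prop:closed}. A winning strategy therefore cannot start in $\Avoid(Z,H)$. This set is thus empty, and $Z=\Reach(Z,H)$.

Now let $Z$ be any invariant set with $Z=\Reach(Z,H)$. By invariance, the increasing open sets $\Pre(R_k)$ cover $Z$. By compactness, $Z\subseteq\Pre(R_n)$ for some $n$. In a state $s\in[Z]$, let $\sigma$ choose an aim in $R_k$ for the least $k$ with $s\in[R_k]$. This strategy does not depend on $f$, and it stays in $Z$ almost surely. By induction on $k$, from each aim of $Z\cap\Pre(R_k)$ it visits $H$ within the next $k+1$ steps with positive probability. For $k=n$, this probability is positive on $Z$ and continuous by Eq.~\eqref{eq:cont}, so it has a positive lower bound on $Z$. Hence $H$ is visited infinitely often almost surely.
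\end{proof}

\noindent\textbf{GR(1) specifications.} Put
\begin{equation}\label{eq:D}
D_0=K_0,\qquad D_{k+1}=K_0\cap\PreR(D_k),\qquad D=\bigcap_kD_k.
\end{equation}
By Eq.~\eqref{eq:cap}, $D$ is the largest invariant subset of $K_0$.

\begin{proposition}\label{prop:gr1}
If all priorities are in $\{0,1,2\}$, then $\Almost(\Par)=\Rec(K_2\cup D)$. One memoryless strategy wins from all winning states under every density on $\W$.
\end{proposition}

\begin{proof}
Let $H=K_2\cup D$. Choose an aim in $D$ whenever one is available, and otherwise follow the strategy of Prop.~\ref{prop:buchi}. Almost every play from $\Rec(H)$ either enters $D$ and stays there, or visits $K_2$ infinitely often. In both cases it satisfies $\Par$.

For the converse, let $Z=\Almost(\Par)$, which contains $D$. By Prop.~\ref{prop:buchi} it suffices to show that $M=\Avoid(Z,H)$ is empty. Suppose it is not, and define
\[
v(a)=\sup_\sigma\PP^\sigma_a(a_t\in K_0\text{ for all }t\ge1).
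\]
By Eq.~\eqref{eq:cont}, $v$ is continuous. A winning strategy from an aim of $M$ almost surely stays in $M$ and avoids $K_2$ afterwards, so it eventually sees only priority~0. For some $T$, the event $E$ that $a_t\in K_0$ for all $t>T$ thus has positive probability. For $t\ge T$, the conditional probability of $E$ given the play up to $a_t$ is at most $v(a_t)$. The zero-one law gives $\sup_Mv=1$. Since $M$ is compact, $v(a^*)=1$ for some $a^*\in M$.

With $\max\emptyset=0$, we have
\[
v(a)\le\int\max\{v(b)\mid b\in\Gamma(s)\cap K_0\}\,P_a(ds).
\]
So the closed set $V=\{v=1\}$ satisfies $V\subseteq\PreR(V\cap K_0)$. Hence $V\cap K_0$ is invariant, and it lies in $D$. Therefore $a^*\in\PreR(D)\subseteq\Pre(\Reach(Z,H))$, which contradicts $a^*\in M$.
\end{proof}

\begin{remark}\label{rem:general}
The proofs use only that $K$ and all $\Gamma(s)$ are compact, that $[R]$ is Borel for compact $R$, and that $a\mapsto P_a$ is norm-continuous. They therefore apply to $x_{t+1}=F(x_t,u_t)+w_t$ with a compact, possibly finite, input set, if $F$ is bounded on $\X\times\U$, Borel in $x$ and continuous in $u$. The same is true of Prop.~\ref{prop:parity} below.
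\end{remark}

\begin{corollary}\label{cor:finite}
For any specification, a finite-memory strategy that wins from $x$ under one density on $\W$ wins from $x$ under every density on $\W$.
\end{corollary}

\begin{proof}
Add the memory to $Q$, and let $\Gamma(s)$ contain only the aim prescribed by the strategy. By Rem.~\ref{rem:general}, Prop.~\ref{prop:gr1} applies to this MDP. The objective $\Par$ is the conjunction, over odd $p$, of the conditions ``if $p$ occurs infinitely often, then so does a larger priority''. It has probability~1 if and only if each conjunct has, and each conjunct is a parity condition with priorities in $\{0,1,2\}$.
\end{proof}

\noindent\textbf{All specifications.} A \emph{box} is a set $K\cap(G\times\{q\})$, where $G$ is a product of closed rational intervals. Fix a finite cover of $K$ by boxes, called \emph{cells}, of diameter less than the radius of a ball contained in $\W$. For aims $(z,q)$ and $(z',q)$ in one cell, the sets $z+\W$ and $z'+\W$ overlap in positive volume. Thus, for every density,
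\begin{equation}\label{eq:overlap}
\|P_a-P_b\|<1\quad\text{whenever $a$ and $b$ lie in a common cell.}
\end{equation}
A play makes an \emph{even return to $O$ through $Z$} at time $t\ge1$ if $a_1,\dots,a_t\in Z$, $a_t\in O$, and $\max(c(a_1),\dots,c(a_t))$ is even.

\begin{definition}[Accepting cell]
An \emph{$\varepsilon$-loop} for a cell $H$ consists of a box $O$ of diameter at most $\varepsilon$, an aim $b\in O\cap H\cap\Rec(H)$, a horizon $k$, and a strategy that from $b$ makes an even return to $O$ through $\Rec(H)$ within $k$ steps with probability at least $1-\varepsilon$. The cell is \emph{accepting} if it has an $\varepsilon$-loop for every $\varepsilon>0$. We write
\[
H^*=\bigcup\{H\cap\Rec(H)\mid H\text{ is an accepting cell}\}.
\]
\end{definition}

\begin{proposition}\label{prop:parity}
For arbitrary priorities, $\Almost(\Par)=\Rec(H^*)$.
\end{proposition}

\begin{proof}
\emph{Inclusion $\supseteq$.} From $\Rec(H^*)$ we can reach $H^*$ almost surely. So it suffices to win from $H\cap\Rec(H)$ for an accepting cell $H$. Take loops $(O_j,b_j,k_j,\sigma_j)$ with $\varepsilon\to0$. After passing to a subsequence, $b_j$ converges to some $a^*\in H$, the $j$-th loop is a $2^{-j}$-loop, and $\|P_b-P_{a^*}\|\le2^{-j}$ for all $b\in O_j$. We may assume that $\sigma_j$ chooses an aim in $\Rec(H)$ whenever one is available. By invariance, it then stays in $\Rec(H)$ almost surely from any aim of that set. By Eq.~\eqref{eq:overlap} and compactness, $\kappa=\max_{b\in H}\|P_b-P_{a^*}\|<1$. Choose $m$ with $\kappa+8\cdot2^{-m}<1$.

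An \emph{attempt} starts at an aim of $H\cap\Rec(H)$ and runs $\sigma_m,\sigma_{m+1},\dots$ in turn, each until its even return to $O_j$. It fails if some $\sigma_j$ makes no such return within $k_j$ steps. By Eq.~\eqref{eq:cont}, stage $m$ fails with probability at most $\kappa+2\cdot2^{-m}$. A stage $j>m$ starts in $O_{j-1}$, so it fails with conditional probability at most $4\cdot2^{-j}$. The attempt thus fails with probability at most $\kappa+8\cdot2^{-m}<1$.

After a failure the play is still in $\Rec(H)$. We return to $H$ by Prop.~\ref{prop:buchi} and start a new attempt. Almost surely some attempt never fails. It divides the rest of the play into finite segments with even largest priorities, so $\Par$ holds.

\emph{Inclusion $\subseteq$.} Let $Z=\Almost(\Par)$. By Prop.~\ref{prop:buchi} it suffices to show that $\Avoid(Z,H^*)$ is empty. Suppose it is not. Call a non-empty closed set $M\subseteq Z$ a \emph{trap} if $P_a([Z\setminus M])=0$ for all $a\in M$. Traps are invariant, and a winning strategy started in a trap stays there almost surely. By Eq.~\eqref{eq:avoid}, if $M$ is a trap and $H$ is closed, then $\Avoid(M,H)$ is a trap or is empty. In particular, $\Avoid(Z,H^*)$ is a trap.

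Call a cell $H$ \emph{live} in a trap $M$ if $M$ meets $\Pre(M\cap H)$. Choose a trap $M\subseteq\Avoid(Z,H^*)$ with the fewest live cells. If $H$ is live in $M$, then $\Avoid(M,H)$ is empty. Otherwise it would be a trap inside $M$ in which $H$ is not live, and it would have fewer live cells. By Prop.~\ref{prop:buchi},
\begin{equation}\label{eq:live}
M\subseteq\Rec(H)\quad\text{for every cell $H$ that is live in $M$.}
\end{equation}

Run a winning strategy from an aim of $M$. Fix $\varepsilon>0$ and cover $K$ by finitely many boxes of diameter at most $\varepsilon$. By countable additivity there are an even $p$, a time $T\ge1$, one of these boxes $O$, and a cell $H$ such that the following event $E$ has positive probability: no priority after time $T$ exceeds $p$, the priority $p$ occurs infinitely often, and infinitely many aims lie in $O\cap H$. The play visits $M\cap H$ at some positive time with positive probability, so $H$ is live in $M$.

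By the zero-one law, for some $t\ge T$ there is a set of histories of positive probability on which $a_t\in O\cap H\cap M$ and $E$ has conditional probability greater than $1-\varepsilon$. Choose such a history whose continuation stays in $M$ almost surely. On $E$ this continuation makes an even return to $O$ through $M$. For $k$ large enough it does so within $k$ steps with probability at least $1-\varepsilon$. By Eq.~\eqref{eq:live}, this is an $\varepsilon$-loop for $H$.

There are finitely many cells, so one live cell $H$ has $\varepsilon$-loops for arbitrarily small $\varepsilon$. It is accepting, and $M\cap H\subseteq Z\cap H^*$ by Eq.~\eqref{eq:live}. Since $H$ is live, $M$ meets $\Pre(Z\cap H^*)$. This contradicts $M\subseteq\Avoid(Z,H^*)$.
\end{proof}

\subsection{Dependence on the density}\label{sec:dependence}

We now show that outside GR(1) the density does affect the answer. It is convenient to describe the constructions as programs and then translate them into systems.

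\begin{definition}[Noisy program]
A \emph{noisy program} has finitely many locations, each labeled by a letter of $\Sigma$, a vector $y\in\R^d$ of registers, an initial configuration $(\ell'_0,y_0)$, a full-dimensional noise polytope $\mathcal V\subset\R^d$, and rules $(\ell_j,\Delta_j,\ell'_j)$, $1\le j\le J$, where $\Delta_j\subset\R^d\times\R^d$ is a polytope. In configuration $(\ell,y)$ the program prints the label of $\ell$. The controller then picks a rule $j$ with $\ell_j=\ell$ and a vector $z$ with $(y,z)\in\Delta_j$. The next configuration is $(\ell'_j,z+\xi)$, where $\xi$ is drawn independently from a density on $\mathcal V$. If no rule applies, the program \emph{crashes}. A strategy wins if almost surely there is no crash and the printed word is in $L$.
\end{definition}

For a density $g$, we write $\hat g$ for its product with the uniform density on a cube $[-1,0]^k$ of the appropriate dimension.

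\begin{proposition}\label{prop:embed}
For every noisy program there are a system with $\W=\mathcal V\times[-1,0]^{d+2}$ and a state $x_0$ such that the following holds for every density $g$ on $\mathcal V$. If the program has a pure winning strategy, then $x_0\in\Xin(\hat g)$. If $x_0\in\Xin(\hat g)$, then the program has a randomized winning strategy. For rational programs the system is rational and computable.
\end{proposition}

\begin{proof}
The state is $x=(y,r,\bar y,\bar r)\in\R^d\times\R\times\R^d\times\R$ and the input is $u=(z,\rho)\in\R^d\times\R$. The dynamics is the delay line $Ax+Bu=(z,\rho,y,r)$. For $0\le i\le J$ and $1\le j\le J$ with $\ell'_i=\ell_j$, put
\[
\mathcal N_{ij}=\{(z,3j,y,r)\mid(y,z)\in\Delta_j,\ 3i-1\le r\le3i\},\qquad \X_{ij}=\mathcal N_{ij}+\W.
\]
On $\X_{ij}$ we have $r\in[3j-1,3j]$ and $\bar r\in[3i-2,3i]$, so these polytopes are pairwise disjoint. Give $\X_{ij}$ the label of $\ell'_j$. Let $x_0=(y_0,0,0,0)$. Surround it by a cube with the label of $\ell'_0$, disjoint from all $\X_{ij}$ and too small to contain a translate of $\W$. Let $\X$ be the union of these polytopes, and let $\U$ be a cube containing all $(z,3j)$ that occur above.

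Let $v=Ax+Bu$. Since $\X$ is closed, the next state lies in $\X$ almost surely if and only if $v+\W\subseteq\X$. Since $\W$ is connected, this means that $v+\W\subseteq\mathcal N_{ij}+\W$ for some $i,j$. By comparing support functions, this is equivalent to $v\in\mathcal N_{ij}$.

Let a state with $r\in[3i-1,3i]$ represent the configuration $(\ell'_i,y)$. We have shown that its safe inputs are exactly the pairs $(z,3j)$ for which $(j,z)$ is a legal move. Under such an input, the next state represents $(\ell'_j,z+\xi)$ and has the correct label. The other noise coordinates are independent of the program's noise, and serve the controller only as a source of randomness.
\end{proof}

\noindent\textbf{Conventions.} We say that a rule \emph{writes} $z$. Unless stated otherwise, the noise on each register is independent and uniform on $[-1,0]$, so every written value suffers a \emph{loss} in $[0,1]$. Unused registers are written as~0, and one of them provides a fresh coin of any rational bias at each step. A branch on linear inequalities is expressed by several rules. Their closed guards overlap only on hyperplanes, which after the first step are hit with probability~0. The first step will never branch. All registers will stay bounded, so the sets $\Delta_j$ can be taken to be polytopes.

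\medskip\noindent\textbf{Trials.} A \emph{trial} is a subprogram whose first rule writes all registers as a function of a parameter $e$ chosen by the controller. It offers no further choices, and almost surely it either crashes or ends with the outcome \emph{good}, \emph{bad} or \emph{void}. Let $p_+(e)$ and $p_-(e)$ be the probabilities of good and bad. Call $e$ \emph{admissible} if the probability of a crash is~0.

\begin{lemma}\label{lem:trial}
Let a trial be repeated forever. If
\begin{equation}\label{eq:ratio}
\inf\{p_-(e)/p_+(e)\mid e\text{ admissible},\ p_+(e)>0\}=0,
\end{equation}
then a pure strategy almost surely obtains no crash, infinitely many good outcomes and finitely many bad ones. Otherwise no strategy does so, even with randomization.
\end{lemma}

\begin{proof}
Under Eq.~\eqref{eq:ratio}, choose admissible $e_j$ with ratio at most $2^{-j}$. In phase $j$, use $e_j$ until a good outcome occurs. Each phase ends almost surely, and its expected number of bad outcomes is $p_-(e_j)/p_+(e_j)$. The expected total is finite.

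Otherwise there is $\zeta>0$ with $p_-\ge\zeta p_+$ for all admissible parameters. A strategy that avoids crashes almost surely uses only such parameters $e_1,e_2,\dots$. Apply the conditional Borel--Cantelli lemma twice. Almost surely, infinitely many good outcomes imply $\sum_n p_+(e_n)=\infty$, hence $\sum_n p_-(e_n)=\infty$, hence infinitely many bad outcomes.
\end{proof}

Suppose that $L$ is not GR(1), and take the words of Lem.~\ref{lem:words}(b). The \emph{repetition} of a trial is the program that prints $\pi$ and then runs the trial forever. During each trial it prints $\alpha$ cyclically. When the trial ends, it completes the current copy of $\alpha$, and then prints $\beta$ after a good outcome and $\gamma$ after a bad one. By Lem.~\ref{lem:trial} and Prop.~\ref{prop:embed}, \emph{the state $x_0$ of the resulting system is satisfying if and only if Eq.~\eqref{eq:ratio} holds.}

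\medskip\noindent\textbf{The timer.} A noisy register cannot store a number exactly, but it can enforce a minimum duration. The \emph{timer} with parameter $e$ is the register
\[
\tau_0=e-\xi_0,\qquad \tau_{k+1}=2\tau_k-\xi_{k+1},
\]
where the losses $\xi_k$ are uniform on $[0,1]$. It stops at the first $k$ with $\tau_k\notin(0,1)$. It \emph{rings at step $k$} if it stops at $k\ge1$ with $\tau_k\ge1$. Put
\[
\phi_e(\theta)=\sum_{k\ge1}\PP(\text{the timer rings at step }k)\,\theta^k\qquad(0\le\theta\le1).
\]

\begin{lemma}\label{lem:timer}
The timer stops almost surely from every initial value. For $\theta>0$, the function $e\mapsto\phi_e(\theta)$ is zero at $0$, and positive and increasing on $(0,1]$. If $0<\theta<p\le1$ and $0<e\le2^{-j}$, then $\phi_e(\theta)\le(\theta/p)^j\phi_e(p)$.
\end{lemma}

\begin{proof}
Given $\tau_k$, the value $\tau_{k+1}$ is uniform on an interval of length~1, so it lies outside $[1/4,3/4]$ with probability at least $1/2$. From $(0,1/4)$ or $(3/4,1)$, the timer stops in the next step with probability at least $1/2$. This proves the first claim.

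For $e\in[0,1]$ we have $\phi_e(\theta)=\int_0^eh(\tau)\,d\tau$, where $h(\tau)$ is the sum defining $\phi_e(\theta)$ conditioned on $\tau_0=\tau$. We have $h(\tau)>0$ on $(0,1)$, since losses below $\tau/2$ make the register grow by a factor of at least $3/2$ per step. Finally, $\tau_k\le2^ke$, so for $e\le2^{-j}$ the timer cannot ring before step~$j$.
\end{proof}

A \emph{race} is the following trial. The controller starts the timer with $e\in[0,1]$, and a fair coin selects the good track or the bad track. At each step $k\ge1$ of the timer a fresh test is made, independent of the timer. It succeeds with probability $p$ on the good track and $\theta$ on the bad track. If the timer rings and all tests have succeeded, the outcome is the name of the track. Otherwise it is void. Thus
\begin{equation}\label{eq:race}
p_+(e)=\tfrac12\phi_e(p),\qquad p_-(e)=\tfrac12\phi_e(\theta).
\end{equation}

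\begin{proposition}\label{prop:separate}
Suppose that $L$ is not GR(1), and let $g\ne g'$ be densities on a full-dimensional polytope $\W_0$. There is a system with $\W=\W_0\times[-1,0]^k$, for some $k$, in which $\Xin(\hat g)\setminus\Xin(\hat g')$ is non-empty.
\end{proposition}

\begin{proof}
We have $g>g'$ on a set of positive volume. By Lebesgue's differentiation theorem there are a cube $E$ and a rational $\theta$ with $\int_Eg'<\theta<\int_Eg$. Add to the race a block of registers with noise polytope $\W_0$, always written as~0. On the good track, test whether this block lies in $E$. On the bad track, toss a coin of bias $\theta$. Take the system for the repetition of this race.

Under $g$ we have $p>\theta$, so Eq.~\eqref{eq:ratio} holds by Eq.~\eqref{eq:race} and Lem.~\ref{lem:timer}. Under $g'$ we have $p<\theta$, so $p_-\ge p_+$ and Eq.~\eqref{eq:ratio} fails.
\end{proof}

\subsection{Classification and complexity}\label{sec:theorems}

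\begin{theorem}[\textsc{Exact solution}]\label{th:exact}
For every system, every density $f$ on $\W$ and every specification,
\[
\Xin(f)=\{x\in\X\mid(x,q_0)\in[\Rec(H^*)]\}.
\]
The cells and the operator $\Rec$ do not depend on $f$, so the density acts only through the finite set of accepting cells. If the automaton has priorities in $\{0,1,2\}$, then $H^*$ can be replaced by $K_2\cup D$, and one strategy with memory $Q$ wins from all of $\Xin(f)$ under every density on $\W$.
\end{theorem}

\begin{proof}
Combine Prop.~\ref{prop:closed}, \ref{prop:buchi}, \ref{prop:gr1} and~\ref{prop:parity}.
\end{proof}

\begin{theorem}[\textsc{Dichotomy}]\label{th:dichotomy}
For an $\omega$-regular specification $L$, the following are equivalent, where systems are as in Sec.~\ref{sec:pf}.
\begin{enumerate}
\item[(i)] $L$ is GR(1).
\item[(ii)] In every system, $\Xin(f)$ is the same for all densities $f$ on $\W$.
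\item[(iii)] In every system and for every density $f$, each state of $\Xin(f)$ has a finite-memory winning strategy.
\end{enumerate}
If they fail, then for any densities $g\ne g'$ on a common polytope, some state of some system is satisfying under $\hat g$ and not under $\hat g'$. Every strategy that wins from this state under $\hat g$ needs infinite memory.
\end{theorem}

\begin{proof}
By Th.~\ref{th:exact}, (i) implies (iii). By Cor.~\ref{cor:finite}, (iii) implies (ii). By Prop.~\ref{prop:separate}, (ii) implies (i). The last two statements follow from Prop.~\ref{prop:separate} and Cor.~\ref{cor:finite}.
\end{proof}

\begin{theorem}[\textsc{Complexity}]\label{th:complexity}
Fix a non-empty $\omega$-regular specification $L$. Given a system with rational data and uniform noise, and a rational state $x$, deciding whether $x\in\Xin$ is
\begin{enumerate}
\item[(a)] $\Pi^0_1$-complete if $L$ is safety,
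\item[(b)] $\Sigma^0_2$-complete if $L$ is GR(1) but not safety,
\item[(c)] $\Pi^0_3$-complete if $L$ is not GR(1).
\end{enumerate}
The upper bounds also hold when an automaton of the respective type is part of the input. The lower bounds hold in a fixed dimension that does not depend on $L$.
\end{theorem}

\begin{proof}
The upper bounds are proved in App.~\ref{app:upper} and the lower bounds in App.~\ref{app:lower}.
\end{proof}

Apply (b) to a reachability specification and move the obstacles into the formula. It follows that the problem of \cite{source}, with a convex state space and uniform noise, is $\Sigma^0_2$-complete, already for formulas $\G\,\mathit{safe}\wedge\F\,\mathit{goal}$ with polyhedral regions. Neither the satisfying instances nor the non-satisfying ones can be enumerated. Moreover, no algorithm produces a sequence of verdicts that is eventually correct on every instance, even if it may retract earlier verdicts.

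\section{Case study}\label{sec:case}

The systems of Prop.~\ref{prop:embed} have non-convex state spaces and auxiliary coordinates. For a particular LTL formula, neither is needed. Consider Eq.~\eqref{eq:sys} with
\[
A=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},
\]
$\X=[-1,2]\times[-5,5]$, $\U=[-4,4]$ and $\W=[-1,0]\times[-1,1]$. For $|\varepsilon|<1$ let the density on $\W$ be
\[
f_\varepsilon(w)=\tfrac12\big(1+\varepsilon\,w(2)\big).
\]
The two noise coordinates are independent, $w(1)$ is uniform, and $w(2)>0$ has probability $p=\frac12+\frac\varepsilon4$. We use the predicates
\[
\mathit{run}\colon 0<x(1)<1,\quad \mathit{ring}\colon x(1)\ge1,\quad \mathit{up}\colon x(2)>0,\quad \mathit{idle}\colon|x(2)|\le1.
\]
For a predicate $\chi$ let
$\psi(\chi)=\neg\mathit{run}\wedge\Next\big(\mathit{run}\wedge\Next((\mathit{run}\wedge\chi)\,\mathbf U\,(\mathit{ring}\wedge\chi))\big)$.
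The specification is
\[
\G(\mathit{run}\Rightarrow\Next\,\mathit{idle})\ \wedge\ \G\F\,\psi(\mathit{up})\ \wedge\ \F\G\,\neg\psi(\neg\mathit{up}).
\]

\begin{proposition}
In this system, $\Xin(f_\varepsilon)=\X$ if $\varepsilon>0$, and $\Xin(f_\varepsilon)=\emptyset$ if $\varepsilon\le0$.
\end{proposition}

\begin{proof}
The first conjunct holds almost surely if and only if almost surely $u=0$ whenever $\mathit{run}$ holds. With this input the state stays in $\X$ and $x(1)$ evolves as the timer. By Lem.~\ref{lem:timer}, $\mathit{run}$ then fails infinitely often.

Each time at which $\mathit{run}$ fails starts a trial, which lasts until the next such time. Its parameter is $e=2x(1)+u$. Every $e\in[0,1]$ is available and keeps the state in $\X$, because $e-2x(1)\in[-4,3]$. Call the trial good if $\psi(\mathit{up})$ holds at its start, and bad if $\psi(\neg\mathit{up})$ does. Both are decided by the end of the trial. For every $e$, their probabilities are $\phi_e(p)$ and $\phi_e(1-p)$.

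If $p>\frac12$, their ratio $\phi_e(1-p)/\phi_e(p)$ tends to~0 as $e\downarrow0$, by Lem.~\ref{lem:timer}. If $p\le\frac12$, then $\phi_e(1-p)\ge\phi_e(p)$ for all $e$. The two arguments in the proof of Lem.~\ref{lem:trial} now give the two claims.
\end{proof}

All the densities $f_\varepsilon$ are affine on $\W$ and bounded away from zero there. So even a smooth model of the noise that is accurate to any prescribed positive tolerance does not determine the answer for this formula.

\section{Conclusion and future work}\label{sec:conclusion}

For linear systems on bounded polyhedral state spaces with full-dimensional noise, GR(1) is more than a computational convenience. It is exactly the class of specifications for which almost-sure control is always determined by the support of the noise, and exactly the class for which finite memory always suffices. Support-based synthesis of finite-memory controllers remains sound outside this class, by Cor.~\ref{cor:finite}, but no support-based method can be exact there.

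For a fixed specification, our negative results use obstacles. We do not know the classification when the state space must be convex. Noise that acts only in a subspace also remains open, since the continuity behind Eq.~\eqref{eq:cont} is then lost. A further question is how the boundary moves when an adversarial input is added to the system.

\begin{thebibliography}{99}

\bibitem{bbg} C.~Baier, N.~Bertrand, and M.~Gr\"o\ss er. On decision problems for probabilistic B\"uchi automata. In \emph{Proc. of FoSSaCS}, 2008.

\bibitem{baierkatoen} C.~Baier and J.-P. Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.

\bibitem{dealfaro} L.~de~Alfaro. \emph{Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.

\bibitem{concurrent} L.~de~Alfaro and T.~A. Henzinger. Concurrent omega-regular games. In \emph{Proc. of LICS}, 2000.

\bibitem{dutreix} M.~Dutreix, J.~Huh, and S.~Coogan. Abstraction-based synthesis for stochastic systems with omega-regular objectives. \emph{Nonlinear Analysis: Hybrid Systems}, 45, 2022.

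\bibitem{fijalkow} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell. On the decidability of reachability in linear time-invariant systems. In \emph{Proc. of HSCC}, 2019. arXiv:1802.06575.

\bibitem{go} H.~Gimbert and Y.~Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. In \emph{Proc. of ICALP}, 2010.

\bibitem{kaminski} B.~L. Kaminski and J.-P. Katoen. On the hardness of almost-sure termination. In \emph{Proc. of MFCS}, 2015. arXiv:1506.01930.

\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{kmsw} S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and D.~Wojtczak. Parity objectives in countable MDPs. In \emph{Proc. of LICS}, 2017. arXiv:1704.04490.

\bibitem{koiran} P.~Koiran, M.~Cosnard, and M.~Garzon. Computability with low-dimensional dynamical systems. \emph{Theoretical Computer Science}, 132:113--128, 1994.

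\bibitem{mmss} R.~Majumdar, K.~Mallik, A.-K. Schmuck, and S.~Soudjani. Symbolic control for stochastic systems via finite parity games. \emph{Nonlinear Analysis: Hybrid Systems}, 51, 2024. arXiv:2101.00834.

\bibitem{mms} R.~Majumdar, K.~Mallik, and S.~Soudjani. Symbolic controller synthesis for B\"uchi specifications on stochastic systems. In \emph{Proc. of HSCC}, 2020. arXiv:1910.12137.

\bibitem{meyn} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{fairness} M.~Nazeri, A.~Abate, A.-K. Schmuck, and S.~Soudjani. Topological fairness in continuous-state systems. arXiv:2611.31150, 2026.

\bibitem{gr1} N.~Piterman, A.~Pnueli, and Y.~Sa'ar. Synthesis of Reactive(1) designs. In \emph{Proc. of VMCAI}, pages 364--380, 2006.

\bibitem{soare} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

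\bibitem{source} M.~Svore\v{n}ov\'a, J.~K\v{r}et\'insk\'y, M.~Chmel\'ik, K.~Chatterjee, I.~\v{C}ern\'a, and C.~Belta. Temporal logic control for stochastic linear systems using abstraction refinement of probabilistic games. In \emph{Proc. of HSCC}, 2015. arXiv:1410.5387.

\bibitem{wagner} K.~Wagner. On $\omega$-regular sets. \emph{Information and Control}, 43:123--177, 1979.

\bibitem{williams} D.~Williams. \emph{Probability with Martingales}. Cambridge University Press, 1991.

\end{thebibliography}

\appendix

\section{Upper bounds}\label{app:upper}

Throughout this appendix the data are rational and the noise is uniform. All constructions are computable uniformly in the system, the automaton and the indices.

\subsection{Effective operators}

A set $R\subseteq K$ is \emph{effectively closed} if it is the intersection of a computable decreasing sequence $R^{(j)}$ of finite unions of boxes. Equivalently, its complement in $K$ is cut out by a computably enumerable union of rational open balls. Such sets are closed under finite unions and computable intersections. By compactness, the statements $R\ne\emptyset$ and $s\in[R]$, for rational $s$, are $\Pi^0_1$. A function $h\colon K\to[0,1]$ is \emph{upper computable} if the sets $\{h\ge r\}$ are effectively closed, uniformly in rational $r$. With $\max\emptyset=0$, define
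\[
(\mathsf Th)(a)=\int\max_{b\in\Gamma(s)}h(b)\,P_a(ds).
\]

\begin{lemma}\label{lem:effective}
If $h$ is upper computable, then so is $\mathsf Th$.
\end{lemma}

\begin{proof}
Let $R=\bigcap_jR^{(j)}$ be effectively closed. By Eq.~\eqref{eq:cap}, $P_a([R])=\inf_jP_a([R^{(j)}])$. For each automaton state, $[R^{(j)}]$ is a rational polyhedral set, which we can compute by linear quantifier elimination. The function $a\mapsto P_a([R^{(j)}])$ is a normalized volume. It is computable at rational points and has a computable Lipschitz constant depending on $\W$.

Since $h$ is upper semicontinuous, the maxima in $\mathsf Th$ are attained. Hence
\[
(\mathsf Th)(a)=\int_0^1P_a([\{h\ge r\}])\,dr=\inf_{m\ge1}\frac1m\sum_{i=0}^{m-1}P_a([\{h\ge i/m\}]),
\]
where the second equality holds because the integrand is non-increasing. So $\mathsf Th$ is the infimum of a computable family of computable continuous functions, and the sets $\{\mathsf Th<r\}$ are computably enumerable unions of open balls.
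\end{proof}

Taking $h=1_R$, we see that $\Pre_\varepsilon(R)=\{a\mid P_a([R])\ge\varepsilon\}$ is effectively closed whenever $R$ is, for rational $\varepsilon>0$. This includes $\PreR=\Pre_1$. Hence the set $D$ of Eq.~\eqref{eq:D} is effectively closed.

\begin{lemma}\label{lem:recn}
For effectively closed $H$ there are effectively closed sets $\Rec_n(H)\subseteq\Rec(H)$, $n\ge1$, with equality for all sufficiently large $n$.
\end{lemma}

\begin{proof}
For closed $Z$, let $R^\varepsilon_k$ be the closed sets obtained from Eq.~\eqref{eq:reach} by using $\Pre_\varepsilon$ in place of $\Pre$. Put
\[
\Psi_n(Z)=R_n^{1/n}\cap\PreR(Z)\subseteq Z,\qquad\Rec_n(H)=\bigcap_{i}\Psi_n^i(K).
\]
The latter set is effectively closed. By Eq.~\eqref{eq:cap}, the monotone operator $\Psi_n$ commutes with decreasing intersections of closed sets, so $\Rec_n(H)$ is its largest closed fixed point. Any closed fixed point $Z$ is invariant and satisfies $Z=\Reach(Z,H)$. By Prop.~\ref{prop:buchi} it lies in $\Rec(H)$.

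Now take $Z=\Rec(H)$. By induction on $k$ and continuity of measure, $R_k^\varepsilon$ increases to $R_k$ as $\varepsilon\downarrow0$. Since $Z\subseteq\bigcup_k\Pre(R_k)$, the increasing open sets $\{a\mid P_a([R_{n-1}^{1/n}])>1/n\}$ cover $Z$. By compactness they contain $Z$ for all large $n$. For such $n$ we have $\Psi_n(Z)=Z$, and hence $Z\subseteq\Rec_n(H)$.
\end{proof}

\subsection{The three cases}

\noindent\textbf{Safety.} The state of priority~1 is absorbing, so the invariant set $\Almost(\Par)$ lies in $K_0$. It therefore equals $D$. Thus $x\in\Xin$ if and only if $(x,q_0)\in[D]$, which is $\Pi^0_1$.

\medskip\noindent\textbf{GR(1).} By Prop.~\ref{prop:gr1} and Lem.~\ref{lem:recn}, $x\in\Xin$ if and only if $(x,q_0)\in[\Rec_n(K_2\cup D)]$ for some $n$. This is $\Sigma^0_2$.

\medskip\noindent\textbf{All specifications.} Fix a cell $H$, a box $O$ and $Z=\Rec_n(H)$. For $0\le p\le\max c$ define $v_0^p=0$ and $v_{k+1}^p=\mathsf Th_k^p$, where, with $p'=\max(p,c(b))$,
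\[
h_k^p(b)=\begin{cases}
0&\text{if }b\notin Z,\\
1&\text{if }b\in Z\cap O\text{ and $p'$ is even},\\
v_k^{p'}(b)&\text{otherwise.}
\end{cases}
\]
These functions are upper computable by Lem.~\ref{lem:effective}. The recursion is finite-horizon dynamic programming, with $p$ recording the largest priority seen so far. Borel choices on the sets $[\{h_k^p\ge r\}]$ realize the maxima to any precision. Hence $v_k^0(a)$ is the supremum, over strategies, of the probability of an even return to $O$ through $Z$ within $k$ steps.

By Lem.~\ref{lem:recn}, the cell $H$ is accepting if and only if for every $j\ge1$ there are $n$, $k$ and a box $O$ of diameter at most $1/j$ such that
\[
O\cap H\cap\Rec_n(H)\cap\{v_k^0\ge1-1/j\}\ne\emptyset.
\]
This statement is $\Pi^0_3$. By Prop.~\ref{prop:parity}, Lem.~\ref{lem:recn} and monotonicity of $\Rec$, we have $x\in\Xin$ if and only if there is a family $\mathcal H$ of cells, all accepting, such that
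\[
(x,q_0)\in\Big[\Rec_n\Big(\bigcup_{H\in\mathcal H}\big(H\cap\Rec_n(H)\big)\Big)\Big]\quad\text{for some }n.
\]
The last condition is $\Sigma^0_2$, and $\mathcal H$ ranges over a computable finite list. So the whole statement is $\Pi^0_3$.

\section{Lower bounds}\label{app:lower}

\subsection{Counter machines in noisy registers}

Every computably enumerable set of pairs $(k,m)$ is, effectively, the halting set of a counter machine $\M$ with a fixed number of counters \cite{minsky}. We assume that a counter is decremented only after it has been found non-zero. We simulate $\M$ by a subprogram that we call the \emph{audit}.

As usual, the counter value $n$ is encoded by the \emph{ideal value} $\nu=2^{-n}$. It is stored as an interval $[\lo,\hi]$, in two registers holding $\lo$ and $-\hi$. Initially we write $(\nu,-\nu)$. An increment halves the ideal value and both registers, a decrement doubles them, and an untouched counter is copied. Noise only decreases registers, so $\lo\le\nu\le\hi$ holds at all times.

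A test answers ``zero'' if $\lo\ge3/5$. Otherwise it answers ``non-zero'' if $\hi\le7/10$. If neither holds, the audit aborts. Any answer given for $\nu=2^{-n}$ is correct, and an answer is always given if $\hi-\lo<1/10$. The audit also aborts if a counter register leaves $[-2,2]$, and at every step on the toss of a fair coin. It therefore ends almost surely. An abort has the outcome void. If $\M$ halts, the audit crashes.

The audit has two real parameters $e,\eta\in[0,1]$, which are the initial ideal values of two extra counters. All other counters start at $\nu=1$. While the test on the first extra counter answers ``non-zero'', the audit doubles it and increments the first input counter of $\M$. It does the same with the second extra counter and the second input, and then it runs $\M$. If the loop for $e$ ends after $k$ rounds, the test thresholds give
\begin{equation}\label{eq:reading}
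3/5\le2^ke\le7/5.
\end{equation}
Call any integer $k\ge0$ satisfying Eq.~\eqref{eq:reading} a \emph{reading} of $e$. Each $e>0$ has finitely many readings, and the only reading of $2^{-j}$ is $j$.

\begin{lemma}\label{lem:audit}
If $\M$ does not halt on $(k,m)$, the audit of $(2^{-k},2^{-m})$ does not crash. If $e,\eta>0$ and $\M$ halts on every pair of readings of $(e,\eta)$, the audit crashes with positive probability.
\end{lemma}

\begin{proof}
Until it aborts, the audit follows the computation of $\M$ on a pair of readings. This proves the first claim.

For the second, the two initial loops have bounded length, because the answer ``non-zero'' requires $\nu\le7/10$. So there is a bound $T$ such that every run without an abort crashes within $T$ steps. All ideal values lie in $[0,7/5]$. In one step, the width of an interval at most doubles and then grows by two losses. Suppose that during these steps all losses on the counter registers are sufficiently small, and that the coin never calls for an abort. Then all widths stay below $1/10$ and no abort occurs. This event has positive probability.
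\end{proof}

\subsection{The reductions}

In an \emph{audited race}, the controller chooses $(e,\eta)\in[0,1]^2$. A single rule writes $e$ into the timer, $\eta$ into a \emph{gate} register, and the initial values for the audit of $(e,\eta)$. A fair coin then selects the audit or the race. The race is void if the gate register is not positive, which has probability $1-\eta$. Otherwise it is run with $p=1$ and $\theta=1/2$. This is a trial with
\[
p_+(e,\eta)=\tfrac14\,\eta\,\phi_e(1),\qquad p_-(e,\eta)=\tfrac14\,\eta\,\phi_e(1/2).
\]
We have $p_+>0$ if and only if $e,\eta>0$. A parameter is admissible if and only if its audit crashes with probability~0.

All programs below are rational and have a fixed number of registers. By Prop.~\ref{prop:embed}, they give systems of a fixed dimension with uniform noise. In each case the winning strategies are pure, and the losing cases remain losing under randomization.

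\medskip\noindent\textbf{$\Pi^0_1$-hardness for non-empty $L$.} The program prints a fixed ultimately periodic word of $L$. While doing so, it runs the audit once, with $e=\eta=1$. By Lem.~\ref{lem:audit}, it is winning if and only if $\M$ does not halt on $(0,0)$.

\medskip\noindent\textbf{$\Sigma^0_2$-hardness if $L$ is not safety.} Every $\Sigma^0_2$ statement can be written as ``there is $m$ such that $\M$ does not halt on $(0,m)$'', where $\M$ ignores its first input. Take the words of Lem.~\ref{lem:words}(a). The program prints $\pi$, and then repeats the audited race while printing copies of $\alpha$. After the first good outcome it completes the current copy and prints $\beta\gamma^\omega$. The controller wins if and only if some admissible parameter has $p_+>0$.

If $\M$ does not halt on $(0,m)$, then $(1,2^{-m})$ is such a parameter. If $\M$ halts on all inputs, then by Lem.~\ref{lem:audit} no parameter with $e,\eta>0$ is admissible.

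\medskip\noindent\textbf{$\Pi^0_3$-hardness if $L$ is not GR(1).} Every $\Pi^0_3$ statement can be written as $\forall k\,C(k)$, where $C(k)$ says that there is $m$ such that $\M$ does not halt on $(k,m)$. By letting $m$ encode witnesses for all indices up to $k$, we may assume that $C(k+1)$ implies $C(k)$. Take the repetition of the audited race. By Sec.~\ref{sec:dependence}, it suffices to show that Eq.~\eqref{eq:ratio} is equivalent to $\forall k\,C(k)$.

Suppose that $C(k)$ holds for every $k$. Then for each $k$ some parameter $(2^{-k},2^{-m})$ is admissible. Its ratio $p_-/p_+$ is at most $2^{-k}$ by Lem.~\ref{lem:timer}, so Eq.~\eqref{eq:ratio} holds.

Suppose instead that $C(k)$ fails for all $k\ge k_0$, and let $(e,\eta)$ be admissible with $e,\eta>0$. By Lem.~\ref{lem:audit}, $e$ has a reading $k<k_0$. By Eq.~\eqref{eq:reading}, $e\ge e_0:=\frac35\cdot2^{-k_0}$. Lem.~\ref{lem:timer} now gives
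\[
\frac{p_-(e,\eta)}{p_+(e,\eta)}=\frac{\phi_e(1/2)}{\phi_e(1)}\ge\phi_{e_0}(1/2)>0,
\]
so Eq.~\eqref{eq:ratio} fails. This completes the proof of Th.~\ref{th:complexity}.

\end{document}
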